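\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\dom}{dom}

\title{Certifying Nonnegative Unbiased Rare-Event Estimators\\ with Naive Monte Carlo Hits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for a rare-event probability $p$ that must be valid for every black-box system. Naive Monte Carlo provides such intervals, but needs order $1/\varepsilon^2$ hits of the event for relative precision $\varepsilon$. Variance reduction can be far more accurate, but may overlook part of the event without warning. We use naive hits to audit a nonnegative unbiased estimator, by starting a reversed run of the estimator from each hit. The resulting intervals are valid in finite samples, with a fixed sample size or a target number of hits. If the estimator is accurate and its forward and reversed runs take a negligible share of the cost, the $(1-\alpha)$-level upper bound reaches precision $\varepsilon$ at the cost of asymptotically $\log(1/\alpha)/\varepsilon$ hits. If the input distribution has negligible atoms, no valid procedure improves this constant on any system. Importance sampling and fixed-level splitting with reversible moves can be reversed at no more than their own cost. More generally, on finite input and output sets, every nonnegative estimator that is unbiased for all systems and makes at most $q$ queries can be reversed with at most $q3^{q-1}$ expected queries. Exponential growth in $q$ is unavoidable. We construct such an estimator with $q=O(\log(1/(\varepsilon p)))$ whose relative standard deviation is at most $\varepsilon$ on a class of systems, although a valid upper bound with precision $\varepsilon$ on that class needs order $1/(\varepsilon^2p)$ queries. Without nonnegativity, this happens already for $q=3$.

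\medskip\noindent\textit{Keywords:} rare-event estimation; confidence interval; multilevel splitting; black-box simulation; query complexity
\end{abstract}

\section{Introduction}\label{sec:intro}

The safety evaluation of a complex system often comes down to an upper confidence bound on a small failure probability $p$. If the system can be run but not analyzed, the bound should hold whatever the system is. Bai and Lam \cite{BL} study confidence intervals (CIs) built from the sample proportion of naive Monte Carlo, several of which have this property. With $\hat s$ hits, their upper bounds have relative half-width of order $1/\sqrt{\hat s}$. A $95\%$ upper bound within $1\%$ of the estimate then takes about $27{,}000$ hits, each costing $1/p$ trials on average.

Their reason for using the naive estimator is that variance reduction is hard to equip with guarantees for such systems. Importance sampling and multilevel splitting \cite{AB,CDFG} are often very accurate. However, much of their expectation can come from runs that are too rare to be seen, in which case they underestimate $p$ while appearing stable \cite{GW,Arief}. We ask whether one has to choose: how much of the accuracy of an untrusted estimator can be kept in a CI that is valid for every system?

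Several lines of work bear on this question. Finite-sample CIs for bounded means \cite{MP} have recently reached the normal width asymptotically \cite{Ming,Orabona}. Applied to $m$ splitting outputs in $[0,1]$, they carry an additive term of order $1/m$, so precision $\varepsilon$ takes order $1/(\varepsilon p)$ complete splitting runs. They do not apply to outputs with no known bound. Other certificates use structural knowledge of the failure set \cite{Arief}, and the certification framework of \cite{RT} admits variance reduction once it is paired with a finite-sample bound. Defensive importance sampling \cite{Hesterberg,OZ} bounds the weights by mixing in naive samples, but needs a computable likelihood ratio. Closest to our construction is bidirectional Monte Carlo \cite{GGA} (see also \cite{CM}), which runs an annealed or sequential sampler backwards from an exact posterior sample and bounds a marginal likelihood by Markov's inequality.

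Our intervals combine the last two ideas. A naive hit is an exact sample of the input given failure. A reversed run from that hit tells us whether the forward runs account for it, and only the hits that are not accounted for contribute binomial noise. For an accurate estimator with cheap forward and reversed runs, the relative half-width falls to about $\log(1/\alpha)/\hat s$, so that $300$ hits give $1\%$. We show that this constant is optimal at every system when the input distribution has negligible atoms. Our main results concern which estimators can be audited. On finite input and output sets, we prove that nonnegativity and unbiasedness alone imply the existence of a reversal, with a cost that depends only on the number $q$ of queries per run. We also prove that this cost must be exponential in $q$ in general, and that nonnegativity cannot be dropped. We know of no earlier results of these kinds for arbitrary estimators.

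Section \ref{sec:problem} sets up the model, Section \ref{sec:overview} defines the intervals, and Section \ref{sec:summary} summarizes the results. Sections \ref{sec:standard} and \ref{sec:stopping} analyze the two sampling settings, Section \ref{sec:reversal} treats reversals, and Section \ref{sec:conclusion} concludes. Proofs not given in the text are in the appendix.

\section{Problem Setting and Motivation}\label{sec:problem}

The input has a known distribution $P$ on a standard Borel space $\X$. A \emph{black box} is a measurable map $g:\X\to\Y$, whose output may be a safety margin or a whole trajectory. For a known nonempty proper measurable set $F\subset\Y$ of failure outputs, let
\[
A=g^{-1}(F),\qquad p=p(g)=P(A).
\]
A \emph{query} evaluates $g$ at an input of our choice. Cost means the number of queries; other computation is not counted. A \emph{naive trial} queries an input drawn from $P$, and is a \emph{hit} if the input lies in $A$.

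The output $U$ of a randomized procedure that halts almost surely is a \emph{valid $(1-\alpha)$-level upper bound} if $\PP_g(p(g)\le U)\ge1-\alpha$ for every black box $g$. Valid lower bounds are defined in the same way. We state everything for one-sided bounds, two of which at level $1-\alpha/2$ form a $(1-\alpha)$-level CI.

\begin{definition}[Scheme]
A scheme with $q$ queries is a randomized algorithm that makes at most $q$ queries, possibly adaptively, and returns $Z\ge0$ with $\E_gZ=p(g)$ for every black box $g$.
\end{definition}

Nothing is assumed about the variance of $Z$. The scheme may have been tuned on pilot runs, in which case we condition on them.

To see the difficulty, fix $c>0$ and write
\[
p=p_c+\E(Z-c)^+,\qquad p_c=\E[Z\wedge c].
\]
The first term is a bounded mean, which runs of the scheme can certify. The second may come from large values of $Z$ that never appear. Using the observed outputs to argue that it is small assumes what is to be shown, much like the circularity that Bai and Lam point out for the normal interval. We instead estimate the second term from naive hits, using the following object.

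\begin{definition}[Reversal]
A reversal of a scheme is a randomized algorithm that receives an input $x\in A$, may query $g$, and returns $Z^*$ such that
\begin{equation}\label{eq:rev}
\int_A\E_g[h(Z^*)\mid x]\,P(dx)=\E_g[Z\,h(Z)]
\end{equation}
for every black box $g$ and every bounded measurable $h$. Its cost $r$ at $g$ is its expected number of queries when $x\sim P(\cdot\mid A)$, with $r=0$ if $p=0$.
\end{definition}

Thus a reversal turns a naive hit into a draw from the size-biased law of $Z$, under which each value of $Z$ appears in proportion to its contribution to $p$.

\section{Overview of Confidence Intervals}\label{sec:overview}

Let $l_\beta(k,n)$ and $u_\beta(k,n)$ be the exact $(1-\beta)$-level one-sided bounds \cite{CP} for $k$ successes in $n$ trials. They solve $\PP(\Bin(n,l)\ge k)=\beta$ and $\PP(\Bin(n,u)\le k)=\beta$, except that $l_\beta(0,n)=0$ and $u_\beta(n,n)=1$.

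Fix a scheme, a reversal, an integer $m\ge2$ and numbers $0<\eta<\alpha<1$. Put $\beta=\alpha-\eta$ and $\Lambda=\log(2/\eta)$. Given a threshold $c>0$, both of our intervals use two independent operations.
\begin{itemize}
\item \emph{Forward runs.} Run the scheme $m$ times. Let $\bar Z$ and $V$ be the sample mean and the unbiased sample variance of $Z_1\wedge c,\dots,Z_m\wedge c$, and put
\[
\Delta=\sqrt{\frac{2V\Lambda}{m}}+\frac{7c\Lambda}{3(m-1)}.
\]
\item \emph{Audit.} Independently for each naive hit, run the reversal and \emph{flag} the hit with probability $(1-c/Z^*)^+$. Let $K$ be the number of flagged hits.
\end{itemize}

\subsection{Confidence Interval under Standard Setting}

\begin{definition}[Audited CI under Standard Setting]\label{def:standard}
Make $n$ naive trials and take $c=\eta(m-1)/n$. The estimate and the bounds are
\[
\hat p=\bar Z+\frac Kn,\qquad
\hat p_u=\bar Z+\Delta+u_\beta(K,n),\qquad
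\hat p_l=\bar Z-\Delta+l_\beta(K,n).
\]
\end{definition}

\subsection{Confidence Interval under Targeted Stopping}

Under targeted stopping, $p>0$ and naive sampling continues until $n_0$ hits have occurred. The inputs of these hits are i.i.d.\ from $P(\cdot\mid A)$. We call such inputs \emph{failure records}. The next interval does not use the number of trials, so it also applies to records collected without exposure data.

\begin{definition}[Audited CI under Targeted Stopping]\label{def:stopping}
Let $\tilde Z$ be the average of $m$ further independent runs of the scheme. Take $c=\eta(m-1)\tilde Z$ and audit the $n_0$ records. The bounds are
\[
\hat p_{u,n_0}=\frac{\bar Z+\Delta}{l_\beta(n_0-K,n_0)},\qquad
\hat p_{l,n_0}=\frac{\bar Z-\Delta}{u_\beta(n_0-K,n_0)}.
\]
If $K=n_0$, the upper bound is $1$. If $\tilde Z=0$, the upper and lower bounds are $1$ and $0$.
\end{definition}

\section{Summary of Main Results}\label{sec:summary}

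Write $\kappa=\E Z^2/p^2$ for the relative second moment of the scheme, and $\rho=\sup_xP(\{x\})$ for the largest atom of $P$. In the second and third items, $\alpha$ and $\varepsilon$ are fixed and $p\to0$.
\begin{itemize}
\item For any scheme and any reversal of it, the audited bounds are valid in finite samples (Theorems \ref{thm:valid} and \ref{thm:stopping}). In the standard setting, the expected half-width is always $O(\sqrt{p/n}+1/n)$, as for the naive intervals (Theorem \ref{thm:width}).
\item If $q\kappa+r=o(1/p)$, then with suitable $n,m,\eta$ the upper bound is at most $(1+\varepsilon)p$ with probability tending to one, at an expected cost of
\[
(1+o(1))\,\frac{\log(1/\alpha)}{\varepsilon p}.
\]
If $\rho=o(p)$, no valid procedure does this with a smaller constant, along any sequence of black boxes (Theorem \ref{thm:width} and Corollary \ref{cor:standard}).
\item If $q\kappa+r=o(1/p)$, then $n_0$ failure records and $o(1/p)$ expected queries give an upper bound asymptotic to $\alpha^{-1/n_0}p$. If $\rho=o(p)$, this factor is the best possible from these resources (Theorem \ref{thm:stopping} and Corollary \ref{cor:stopping}). Table \ref{tab:ratio} gives some values.
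\item Importance sampling has a reversal with $r=0$, and fixed-level splitting with reversible moves has one with $r\le q$ (Proposition \ref{prop:split}). If $\X$ and $\Y$ are finite, every scheme has one with $r\le q3^{q-1}$ (Theorem \ref{thm:universal}).
\item On finite sets, the condition $r=o(1/p)$ can therefore be met by every scheme with $q\le0.9\log(1/p)$. In contrast, there are accurate schemes with $q=O(\log(1/(\varepsilon p)))$ whose accuracy cannot be certified below the naive cost $1/(\varepsilon^2p)$, up to a constant (Theorem \ref{thm:hard}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$n_0$ & 5 & 10 & 30 & 100 & 300\\
\hline
Exact bound from the sample proportion & 1.831 & 1.571 & 1.318 & 1.170 & 1.097\\
Audited bound & 1.821 & 1.349 & 1.105 & 1.030 & 1.010\\
\hline
\end{tabular}
\caption{Limiting ratio of the $95\%$ upper bound to the point estimate under targeted stopping. The first row is the $0.95$-quantile of the Gamma$(n_0,1)$ law divided by $n_0$. The second is $20^{1/n_0}$, the limit in Theorem \ref{thm:stopping}. These are values of formulas, not simulation results.}
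\label{tab:ratio}
\end{table}

\section{Developments under Standard Setting}\label{sec:standard}

\subsection{Derivation of the Confidence Interval}

By \eqref{eq:rev}, $Z^*>0$ almost surely, and a naive trial is a flagged hit with probability
\begin{equation}\label{eq:flag}
\int_A\E[(1-c/Z^*)^+\mid x]\,P(dx)=\E(Z-c)^+=p-p_c.
\end{equation}
Hence $K\sim\Bin(n,p-p_c)$, and each exact bound for $p-p_c$ fails with probability at most $\beta$.

For $p_c$ we use the empirical Bernstein inequality \cite[Theorem 4]{MP}. It states that for $m\ge2$ i.i.d.\ variables in $[0,1]$ with unbiased sample variance $V'$, the mean exceeds the sample mean by more than $\sqrt{2V'\Lambda/m}+7\Lambda/(3(m-1))$ with probability at most $\eta$. Applying it to $(Z_i\wedge c)/c$ and to $1-(Z_i\wedge c)/c$ gives
\begin{equation}\label{eq:EB}
\PP(p_c>\bar Z+\Delta)\le\eta,\qquad \PP(p_c<\bar Z-\Delta)\le\eta.
\end{equation}
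Since $\beta+\eta=\alpha$, a union bound proves the following.

\begin{theorem}[Validity of Audited CI under Standard Setting]\label{thm:valid}
For any scheme with a reversal, any $n\ge1$ and any $m\ge2$, the bounds $\hat p_u$ and $\hat p_l$ are each valid at level $1-\alpha$, and $\hat p$ is unbiased. The expected number of queries is at most $n+mq+npr$.
\end{theorem}

\subsection{Analyses of Half-Widths}

The half-width is governed by the better of the two estimators, through
\[
\sigma_*^2=\min\left\{\frac pn,\ \frac{\E Z^2}{\eta(m-1)}\right\}.
\]

\begin{theorem}[Half-Width of Audited CI under Standard Setting]\label{thm:width}
Let $\lambda=\log(1/\beta)$. For any scheme with a reversal and any black box, both $\E[\hat p_u-\hat p]$ and $\E[\hat p-\hat p_l]$ are at most
\[
\frac{\lambda+7\eta\Lambda/3}{n}+\left(\sqrt{2\lambda}+\sqrt{2\eta\Lambda}\right)\sigma_*.
\]
Moreover, fix $\alpha$ and consider any sequence of black boxes, schemes and parameters with $n\to\infty$, $\eta\to0$ and $n\sigma_*\to0$. Then, in probability,
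\[
n(\hat p_u-p)\to\log(1/\alpha),\qquad n(p-\hat p_l)\to0.
\]
\end{theorem}

Suppose that $p\to0$, that $np$ stays bounded away from $0$ and $\infty$, and that $q\kappa+r=o(1/p)$. We can then choose $m$ with $\kappa/m\to0$ and $mq/n\to0$, and let $\eta\to0$ so slowly that $\kappa/(\eta m)\to0$. The theorem applies, and the expected cost is $(1+o(1))n$. Letting $np$ decrease slowly enough to $\log(1/\alpha)/\varepsilon$ gives the cost in Section \ref{sec:summary}. If $q$, $\kappa$ and $r$ are at most $p^{-o(1)}$, the choices $m=\lceil\sqrt n\rceil$ and $\eta=1/\log n$ work for large $n$ and require no knowledge of $p$ or $\kappa$.

The remaining term $\log(1/\alpha)/n$ is the exact upper bound after $n$ trials with no hits, to first order. It cannot be removed by any use of the queries, however favorable the black box is. The proof plants a small extra failure set at random, in the spirit of the contamination arguments of \cite{BS,DKLR}. We allow failure records so that the result covers both settings.

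\begin{theorem}[Lower Bound at Every Black Box]\label{thm:lower}
Suppose that a procedure receives $k\ge0$ failure records, makes a random number $T$ of queries, and returns a $(1-\alpha)$-level upper bound $U$ that is valid for all black boxes with positive failure probability. For every $g$ with $0<p=p(g)<1$ and all $0<\gamma<d<1-p$,
\[
\E_g\left[\left(1-\frac d{1-p}\right)^{T}\one\{U\le p+d-\gamma\}\right]
\le\alpha\left(1+\frac{d+\gamma}p\right)^k+\frac{d\rho}{\gamma^2}.
\]
\end{theorem}

\begin{corollary}[Optimality under Standard Setting]\label{cor:standard}
Consider a sequence of such procedures and black boxes with $k=0$, $n\to\infty$, $p\to0$, $n\rho\to0$ and $\E_gT\le(1+o(1))n$. If $t>0$ and $\PP_g(U\le p+t/n)\to1$, then $t\ge\log(1/\alpha)$.
\end{corollary}

\section{Developments under Targeted Stopping}\label{sec:stopping}

Condition on $\tilde Z>0$, so that $c$ is fixed and $p_c>0$. By \eqref{eq:flag}, the number of unflagged records is
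\[
n_0-K\sim\Bin(n_0,p_c/p).
\]
Since $p$ is the ratio of $p_c$ to $p_c/p$, we can combine \eqref{eq:EB} for the numerator with an exact bound for the denominator. This proves the first part of the next theorem.

\begin{theorem}[Validity and Half-Width under Targeted Stopping]\label{thm:stopping}
For any scheme with a reversal, any $n_0\ge1$ and any $m\ge2$, the bounds $\hat p_{u,n_0}$ and $\hat p_{l,n_0}$ are each valid at level $1-\alpha$ for all black boxes with $p>0$. Beyond the records, they use at most $2mq+n_0r$ expected queries. If $\alpha$ and $n_0$ are fixed, $\eta\to0$ and $\kappa/(\eta m)\to0$, then, in probability,
\[
\hat p_{u,n_0}/p\to\alpha^{-1/n_0},\qquad \hat p_{l,n_0}/p\to1.
\]
\end{theorem}

The factor $\alpha^{-1/n_0}$ also arises from Markov's inequality for a product of $n_0$ copies of $p/Z^*$, which for $n_0=1$ is the argument of \cite{GGA}. Theorem \ref{thm:lower} shows that it is optimal.

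\begin{corollary}[Optimality from Failure Records]\label{cor:stopping}
Consider a sequence of procedures and black boxes as in Theorem \ref{thm:lower}, with $k=n_0\ge1$ fixed, $p\to0$, $\rho/p\to0$ and $p\,\E_gT\to0$. If $t>1$ and $\PP_g(U\le tp)\to1$, then $t\ge\alpha^{-1/n_0}$.
\end{corollary}

A procedure could instead spend the $n_0/p$ expected queries in some other way, or use the number of trials. Under the same condition on $\rho$, Corollary \ref{cor:standard} then limits the factor to $1+\log(1/\alpha)/n_0$. This differs from $\alpha^{-1/n_0}$ by $O(1/n_0^2)$.

\section{Developments on Reversals}\label{sec:reversal}

\subsection{Importance Sampling and Splitting}

Importance sampling from $\tilde P$, with $P\ll\tilde P$, has the reversal $Z^*=(dP/d\tilde P)(x)$, which needs no query. In this case $\hat p$ is a form of defensive estimator \cite{Hesterberg,OZ}.

For splitting, fix sets $F_1\supset\dots\supset F_J=F$ and let $A_j=g^{-1}(F_j)$. For $j<J$, let $K_j$ be a Markov kernel on $A_j$ that is, for every $g$, reversible with respect to the restriction of $P$ to $A_j$. Suppose that one move, together with the output at the new point, takes at most $a$ queries. One example is a fixed number of Metropolis steps. Another is to keep a Markov trajectory up to its first passage of level $j$ and redraw the rest.

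Draw $I$ particles independently from $P$. At stage $j$, let $R_j$ be the number of particles in $A_j$, and return $0$ if $R_j=0$. For $j<J$, generate each of the $I$ particles of the next stage independently, by moving a uniformly chosen one of these $R_j$ particles with $K_j$. Return $Z=\prod_{j=1}^J(R_j/I)$. This takes at most $q=I(1+(J-1)a)$ queries.

\begin{proposition}[Reversal of Fixed-Level Splitting]\label{prop:split}
Given $x\in A$, set $\xi_J=x$ and draw $\xi_j\sim K_j(\xi_{j+1},\cdot)$ for $j=J-1,\dots,1$. Run the algorithm above with the first particle of each stage $j$ set to $\xi_j$, and let $Z^*$ be its output. Then \eqref{eq:rev} holds, and $r\le q$.
\end{proposition}

This is conditional sequential Monte Carlo \cite{ADH}, used as in \cite{GGA,CM}, and we include its proof only for completeness. With Theorems \ref{thm:valid} and \ref{thm:stopping}, it gives valid CIs for splitting with no assumption on the mixing of the kernels or the quality of the levels.

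\subsection{Arbitrary Schemes}

The two reversals above rely on knowing why the scheme is unbiased. In general, a scheme may adapt its queries in any way and need not attach weights to individual hits. Even so, unbiasedness for all black boxes forces a reversal to exist.

\begin{theorem}[Every Scheme on Finite Sets Has a Reversal]\label{thm:universal}
Let $\X$ and $\Y$ be finite. Every scheme with $q\ge1$ queries has a reversal whose cost satisfies $r\le q3^{q-1}$ at every black box.
\end{theorem}

The bound does not depend on $p$, on the sizes of $\X$ and $\Y$, or on the range or variance of $Z$. In the proof, we expand the identity $\E_gZ=p(g)$ as a polynomial in the answers of the black box, in which all nonlinear terms must cancel. A random walk started from the hit follows these cancellations until it finds a run of the scheme that agrees with $g$. This is a weighted form of the involution principle of Garsia and Milne \cite{GM}. Nonnegativity then bounds the length of the walk.

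\subsection{Limits of Certification}

One might hope that an accurate unbiased estimator can always be certified with polynomial overhead, by a reversal or by other means. The next theorem rules this out. The procedure in it may know the estimator and the class $\G$, and may run the estimator as it wishes.

\begin{theorem}[Accurate Estimators That Cannot Be Certified Cheaply]\label{thm:hard}
Let $\varepsilon\in(0,1]$ and let $p_0\in(0,1/8]$ be rational. For each of \textup{(a)} and \textup{(b)}, there exist finite $\X,\Y$ with $P$ and $F$, an estimator $Z$ with $\E_gZ=p(g)$ for all $g$, and a class $\G$ of black boxes with $p(g)=p_0$, such that:
\begin{enumerate}
\item[\textup{(a)}] $Z\ge0$, $Z$ makes at most $C\log(1/(\varepsilon p_0))$ queries for a universal constant $C$, and $\Var_gZ\le\varepsilon^2p_0^2$ for all $g\in\G$;
\item[\textup{(b)}] $Z$ is real-valued, makes at most three queries, and equals $p_0$ almost surely for all $g\in\G$.
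\end{enumerate}
In both cases, every valid $(1-\alpha)$-level upper bound $U$ that uses no failure records and at most $1/(400\varepsilon^2p_0)$ queries satisfies
\[
\PP_g\big(U\le(1+\varepsilon)p_0\big)\le\alpha+\tfrac15\qquad\text{for some }g\in\G.
\]
\end{theorem}

Part (a) borrows from work on quantum advantage. The difficulty of finding a codeword that correlates with a random table is the mechanism of Yamakawa and Zhandry \cite{YZ}. Weighting codewords by a nonnegative low-degree polynomial, whose total does not depend on the table, is used in \cite{DQI}. We use such weights to build an estimator that is exactly unbiased, but for which it is hard to tell whether a given hit has been accounted for.

\begin{corollary}[Exponential Cost Is Necessary]\label{cor:exp}
The bound $q3^{q-1}$ in Theorem \ref{thm:universal} cannot be replaced by any function $\varphi(q)=e^{o(q)}$.
\end{corollary}

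\section{Conclusion}\label{sec:conclusion}

When the input distribution has negligible atoms, a tight upper bound that is valid for every black box needs order $1/p$ queries or a supply of failure records. Variance reduction cannot change this, although known structure of the system may. It can, however, reduce the number of hits from order $1/\varepsilon^2$ to the optimal $\log(1/\alpha)/\varepsilon$, provided that the scheme is efficient and cheaply reversible.

For a user who can afford a few dozen naive hits or more, we therefore recommend keeping their inputs and using them to audit importance sampling or fixed-level splitting. Theorem \ref{thm:universal} shows that on finite sets the same audit exists for every nonnegative unbiased scheme. It is a statement about queries, and its reversal need not be practical to compute. Theorem \ref{thm:hard} shows that a cheap reversal does not follow from low variance, so it should be treated as a separate goal when a scheme is designed.

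\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:width}]
We first show that
\begin{equation}\label{eq:CP}
n\,l_\beta(k,n)\ge k-\sqrt{2k\lambda},\qquad n\,u_\beta(k,n)\le k+\sqrt{2k\lambda}+\lambda.
\end{equation}
For $k=0$ this follows from $u_\beta(0,n)=1-\beta^{1/n}$. For $k\ge1$, put $v=\sqrt{2\lambda/k}$. By Chernoff's inequality, the tail at $k$ of a binomial law with mean $\mu$, on the side away from $\mu$, is at most $\exp\{k-\mu+k\log(\mu/k)\}$. This is at most $e^{-\lambda}=\beta$ for $\mu=k(1+v+v^2/2)$, since $\log(1+v+v^2/2)\le v$. The same holds for $\mu=k(1-v)$, since $\log(1-v)\le-v-v^2/2$. If either $\mu$ is outside $(0,n)$, the corresponding inequality in \eqref{eq:CP} is trivial.

Next, $(z-c)^+\le\min\{z,z^2/(4c)\}$ and $(z\wedge c)^2\le\min\{cz,z^2\}$ for $z\ge0$. With $c=\eta(m-1)/n$, these give
\begin{equation}\label{eq:mom}
\E K=n(p-p_c)\le n^2\sigma_*^2,\qquad \Var\bar Z=\frac{\E V}{m}\le\eta\sigma_*^2.
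\end{equation}
By Jensen's inequality, $\E\Delta\le\sqrt{2\eta\Lambda}\,\sigma_*+7\eta\Lambda/(3n)$ and $\E\sqrt K\le n\sigma_*$. The first claim follows from \eqref{eq:CP}.

Along the sequence, $\eta\Lambda\to0$, so $n\Delta\to0$ in probability. By \eqref{eq:mom}, $\PP(K=0)\to1$ and $n(\bar Z-p)=n(\bar Z-p_c)-n(p-p_c)\to0$ in probability. Finally, $l_\beta(0,n)=0$ and $n\,u_\beta(0,n)\to\log(1/\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\rho'>\rho$ and partition $\X$ into finitely many measurable sets of probability at most $\rho'$. Mark each set independently with probability $\theta=d/(1-p)$. For a marking $\omega$, let $g_\omega$ equal a fixed element of $F$ on the marked sets and equal $g$ elsewhere. Then $p_\omega=p(g_\omega)$ has mean $p+d$ and variance at most $\theta(1-p)\rho'=d\rho'$. By Chebyshev's inequality, $|p_\omega-p-d|<\gamma$ except with probability at most $d\rho'/\gamma^2$.

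Fix an $\omega$ with $|p_\omega-p-d|<\gamma$. Let $B=\{U\le p+d-\gamma\}$, and let $H_\omega$ be the event that no query falls in a marked set. On $H_\omega$, the runs under $g$ and $g_\omega$ with the same records and internal randomness coincide. The failure set of $g_\omega$ contains $A$, so the law of the records under $g$ is at most $(p_\omega/p)^k$ times their law under $g_\omega$. Since $B$ implies $U<p_\omega$,
\[
\PP_g(B\cap H_\omega)\le\left(\frac{p_\omega}{p}\right)^k\PP_{g_\omega}(B)\le\alpha\left(1+\frac{d+\gamma}p\right)^k.
\]
For the other markings, bound the left side by $1$, and average over $\omega$. Given the run under $g$, the probability of $H_\omega$ is at least $(1-\theta)^T$. Letting $\rho'\downarrow\rho$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:standard} and \ref{cor:stopping}]
By Jensen's inequality, the left side in Theorem \ref{thm:lower} is at least $(1-d/(1-p))^{\E_gT}-\PP_g(U>p+d-\gamma)$. Fix $\delta>0$. For Corollary \ref{cor:standard}, take $\gamma=\delta/n$ and $d=(t+\delta)/n$, which gives $e^{-t-\delta}\le\alpha$ in the limit. For Corollary \ref{cor:stopping}, take $\gamma=\delta p$ and $d=(t-1+\delta)p$, which gives $1\le\alpha(t+2\delta)^{n_0}$. Now let $\delta\downarrow0$.
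\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stopping}]
Only the limits remain. Since $\kappa\ge1$, we have $m\to\infty$, and $\tilde Z/p\to1$ in probability because its variance is at most $\kappa/m$. Given $\tilde Z>0$,
\[
\frac{p-p_c}p\le\frac{\kappa}{4\eta(m-1)}\cdot\frac p{\tilde Z},\qquad
\frac{\Var\bar Z}{p^2}\le\frac\kappa m,\qquad
\frac{\E\Delta}p\le\sqrt{2\eta\Lambda\cdot\frac{\kappa}{\eta m}}+\frac{7\eta\Lambda}3\cdot\frac{\tilde Z}p.
\]
Hence $\PP(K=0)\to1$, while $\bar Z/p\to1$ and $\Delta/p\to0$ in probability. The limits follow from $l_\beta(n_0,n_0)=\beta^{1/n_0}$ and $u_\beta(n_0,n_0)=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
Let $x_j=(x_j^1,\dots,x_j^I)$ be the particles of stage $j$, and let
$\Phi_j(x_j,\cdot)=R_j^{-1}\sum_i\one_{A_j}(x_j^i)K_j(x_j^i,\cdot)$. Integrating over configurations with all $R_j>0$,
\[
\E[Zh(Z)]=\int h(Z)\prod_{j=1}^J\frac{R_j}I\ \prod_{i=1}^IP(dx_1^i)\prod_{j<J}\prod_{i=1}^I\Phi_j(x_j,dx_{j+1}^i).
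\]
By symmetry in the coordinates of $x_J$, we may replace $R_J/I$ by $\one_A(x_J^1)$. Next, for $j=J-1,\dots,1$ in turn, write
\[
\frac{R_j}I\,\Phi_j(x_j,dx_{j+1}^1)=\frac1I\sum_{i=1}^I\one_{A_j}(x_j^i)K_j(x_j^i,dx_{j+1}^1).
\]
All other factors are symmetric in the coordinates of $x_j$, so this average may be replaced by its term $i=1$. The first particles $\xi_j=x_j^1$ now carry the measure
\[
P(d\xi_1)\prod_{j<J}\big[\one_{A_j}(\xi_j)K_j(\xi_j,d\xi_{j+1})\big]\one_A(\xi_J)
=\one_A(\xi_J)P(d\xi_J)\prod_{j<J}K_j(\xi_{j+1},d\xi_j),
\]
where we used reversibility and $A_{j+1}\subset A_j$. The other particles are generated as in the forward run. This is \eqref{eq:rev}. Each particle at each stage costs no more than in a forward run, so $r\le q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
\emph{Step 1: transcripts.} A transcript $\ell$ is a map from a set $\dom\ell$ of at most $q$ inputs to $\Y$. We write $\ell\subset g$ if $g$ extends $\ell$. The transcript of a run consists of its queries and their answers. The measure
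\[
\mu_\ell(dz)=\E_g\big[Z\,\one\{\text{the transcript is }\ell,\ Z\in dz\}\big]
\]
is the same for all $g\supset\ell$. Let $c_\ell\ge0$ be its total mass. Unbiasedness says that
\begin{equation}\label{eq:identity}
\sum_\ell c_\ell\,\one\{\ell\subset g\}=p(g)\qquad\text{for all }g.
\end{equation}
It suffices to turn $x\sim P(\cdot\mid A)$ into a transcript that equals each $\ell\subset g$ with probability $c_\ell/p$. Drawing $Z^*$ from $\mu_\ell/c_\ell$ then gives \eqref{eq:rev}.

\emph{Step 2: cancellation.} Fix an output outside $F$ and call it $0$. A \emph{monomial} $M$ is a map from a subset of $\X$ to $\Y\setminus\{0\}$, and $|M|$ is the size of its domain. The functions $g\mapsto\one\{M\subset g\}$ are linearly independent. To see this, evaluate a vanishing combination at the extension of $M$ by zeros, and use induction on $|M|$.

Let $\ell^+$ be the part of $\ell$ with nonzero values. Call $(\ell,M)$ a \emph{pair} if $\ell^+\subset M$ and $\dom M\subset\dom\ell$. The pair is even or odd according to the parity of $|M|-|\ell^+|$. Substituting $\one\{g(x)=0\}=1-\sum_{y\ne0}\one\{g(x)=y\}$ gives
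\[
\one\{\ell\subset g\}=\sum_{M:\,(\ell,M)\text{ a pair}}(-1)^{|M|-|\ell^+|}\,\one\{M\subset g\}.
\]
Also $p(g)=\sum_Mb_M\one\{M\subset g\}$, where $b_M=P(x)$ if $M$ maps a single input $x$ into $F$, and $b_M=0$ otherwise. Comparing coefficients in \eqref{eq:identity}, we obtain for every $M$
\begin{equation}\label{eq:balance}
C_M:=\sum_{\ell:\,(\ell,M)\text{ even}}c_\ell=b_M+\sum_{\ell:\,(\ell,M)\text{ odd}}c_\ell.
\end{equation}
None of these numbers depends on $g$.

\emph{Step 3: the walk.} Order $\X$, and let $D(\ell)=\{v\in\dom\ell:\ell(v)=0,\ g(v)\ne0\}$. Given a hit $x$ with $P(x)>0$, start from $M=\{x\mapsto g(x)\}$ and repeat the following round.
\begin{enumerate}
\item Among the $\ell$ for which $(\ell,M)$ is even, draw one with probability $c_\ell/C_M$. Query $g$ on $\dom\ell$.
\item If $D(\ell)$ is empty, stop and return $\ell$. Otherwise let $v$ be its first element. Remove $v$ from $\dom M$ if it is there, and add $v\mapsto g(v)$ to $M$ if it is not.
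\end{enumerate}
Throughout, $M\subset g$. Also $C_M>0$ by \eqref{eq:balance}: initially $b_M>0$, and each new monomial forms an odd pair with a transcript of positive mass. A returned transcript satisfies $\ell\subset g$, because $\ell^+\subset M\subset g$ and $D(\ell)$ is empty.

\emph{Step 4: the law of the output.} Fix $g$ with $p>0$. Let $\Pi$ be the substochastic transition matrix of the walk on the monomials $M\subset g$ with $C_M>0$, and regard $b$ and $C$ as row vectors on this set. If $\ell^+\subset g$, the monomials $M\subset g$ paired with $\ell$ are exactly $\ell^+\cup g|_B$ for $B\subset D(\ell)$, and the parity of the pair is that of $|B|$. If $\ell^+\not\subset g$, there are none. When $D(\ell)$ is nonempty, toggling its first element is a bijection from its even subsets to its odd subsets. When it is empty, there is no odd subset. Therefore
\[
(C\Pi)_{M'}=\sum_{\ell:\,(\ell,M')\text{ odd}}c_\ell,
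\]
and \eqref{eq:balance} reads $C=b+C\Pi$. Iterating gives $N:=\sum_{j\ge0}b\Pi^j\le C$.

The initial law of the walk is $b/p$, so $N_M/p$ is the expected number of rounds that start at $M$. In particular, the walk stops almost surely. A transcript $\ell\subset g$ with $c_\ell>0$ can be returned only from $M=\ell^+$. It is thus returned with probability
\[
\frac{N_{\ell^+}}p\cdot\frac{c_\ell}{C_{\ell^+}}\le\frac{c_\ell}p.
\]
Both sides sum to $1$ over these $\ell$, the right side by \eqref{eq:identity}. Hence equality holds for each $\ell$, as Step 1 required.

\emph{Step 5: the cost.} The expected number of rounds is at most
\[
\frac1p\sum_{M\subset g}C_M\le\frac1p\sum_{\ell:\,\ell^+\subset g}c_\ell\,2^{|D(\ell)|}.
\]
Let $g'$ be the random black box that, independently at each input, agrees with $g$ with probability $1/3$ and is set to $0$ otherwise. Then $\E p(g')=p/3$. If $\ell^+\subset g$, then
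\[
\PP(\ell\subset g')=(1/3)^{|\ell^+|}(2/3)^{|D(\ell)|}\ge3^{-q}\,2^{|D(\ell)|}.
\]
Averaging \eqref{eq:identity} over $g'$ therefore gives $\sum_{\ell:\,\ell^+\subset g}c_\ell2^{|D(\ell)|}\le3^{q-1}p$. Each round makes at most $q$ queries, and the query at $x$ is among those of the first round. Hence $r\le q3^{q-1}$.
\end{proof}

The proof of Theorem \ref{thm:hard} uses two lemmas. Let $Q=\lfloor1/(400\varepsilon^2p_0)\rfloor$ and fix a rational $p_1$ with $(1+\varepsilon)p_0<p_1\le(1+2\varepsilon)p_0$. Write $[R]=\{1,\dots,R\}$, where $R$ is such that $p_0R$ and $p_1R$ are integers.

\begin{lemma}\label{lem:perm}
Let $\pi$ be a uniform random permutation of $[R]$, and let $e(u)=\one\{\pi^{-1}(u)\le p'R\}$. Consider algorithms that ask for at most $Q$ values of the forms $\pi(h)$ with $h\le p_0R$ and $e(u)$ with $u\in[R]$. For all large $R$, the laws of the output of any such algorithm under $p'=p_0$ and $p'=p_1$ are within $0.11$ in total variation.
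\end{lemma}

\begin{proof}
We may fix the internal randomness. We may also assume that the algorithm repeats no question and never asks for $e(u)$ after $u$ has been returned as $\pi(h)$, since then $e(u)=1$. Consider an ideal oracle that answers with independent uniform elements of $[R]$ and independent Bernoulli$(p')$ bits. Call a history \emph{fresh} if no answer $\pi(h)$ is an element that was returned or asked about earlier, and halt the ideal run if this fails.

Under the ideal oracle, the history is fresh with probability at least $1-Q^2/R$. A fresh history with $j$ values of $\pi$, $k_1$ ones and $k_0$ zeros has ideal probability $R^{-j}(p')^{k_1}(1-p')^{k_0}$. In falling factorials, its true probability is
\[
\frac1{(R)_j}\cdot\frac{(p'R-j)_{k_1}\,(R-p'R)_{k_0}}{(R-j)_{k_0+k_1}}.
\]
The ratio of the two tends to $1$ as $R\to\infty$, uniformly over $j+k_0+k_1\le Q$. Hence the true and ideal laws are within $o(1)$, uniformly over algorithms.

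The two ideal oracles differ only in the parameter of at most $Q$ independent bits. Since $p_1\le1/2$, the Kullback--Leibler divergence per bit is at most $(p_1-p_0)^2/(p_1(1-p_1))\le8\varepsilon^2p_0$. By Pinsker's inequality, the two ideal laws are within $\sqrt{4Q\varepsilon^2p_0}\le0.1$.
\end{proof}

Let $t\ge4$ be even and $b=600t$. A \emph{word} is a sequence $w=((a_1,\zeta_1),\dots,(a_b,\zeta_b))$ of letters in $[s]\times\{-1,1\}$. Its \emph{cells} are the pairs $(i,a_i)\in[b]\times[s]$. The next lemma corrects approximate independence to exact independence, an idea from \cite{AGM}.

\begin{lemma}\label{lem:code}
For every integer $L\ge1$ and every $\delta>0$, there exist $s$, a set $\mathcal C$ of words and a distribution $\nu$ on words such that:
\begin{enumerate}
\item[\textup{(i)}] under $\nu$, any $t$ of the letters are independent and uniform;
\item[\textup{(ii)}] $\nu(\mathcal C)\ge1-\delta$;
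\item[\textup{(iii)}] for every set of at most $L$ cells, at most $L$ words of $\mathcal C$ have $3t$ or more cells in that set.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $s^{2t+1}$ independent uniform words and let $\mathcal C$ be the set of these words. Let $f$ be the density of their empirical distribution with respect to the uniform one. Identify the letters with $\mathbb Z_{2s}$, and let $f_1$ be the part of the Fourier expansion of $f$ on the nontrivial characters that depend on at most $t$ letters. The function $f_1$ is real. There are at most $(2sb)^t$ such characters, and each coefficient has mean square modulus $s^{-2t-1}$. Hence $\E\|f_1\|_\infty\le(2b)^t/\sqrt s$, which tends to $0$ as $s\to\infty$.

When $\|f_1\|_\infty\le\delta$, let $\nu$ have density $(f-f_1+\delta)/(1+\delta)$. This function has mean $1$, and its coefficients on those characters vanish, which gives (i). It is at least $f/(1+\delta)$, which gives nonnegativity and (ii).

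A uniform word has $3t$ or more cells in a given set of $L$ cells with probability at most $(L/s)^{3t}$. By a union bound over the set and over $L$ of the draws, (iii) fails with probability at most
\[
\big(bs\cdot s^{2t+1}(L/s)^{3t}\big)^L=\big(bL^{3t}s^{2-t}\big)^L,
\]
which also tends to $0$. So all three properties hold for some draw when $s$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
In both parts, $P$ is uniform on $R$ inputs called \emph{rows}, with $R$ large enough for Lemma \ref{lem:perm}. Each row carries a bit that indicates failure. There are also auxiliary inputs of probability zero, which carry other finite data. Formally, $\Y$ is the product of the data types and $F$ is the set where the bit is $1$. The estimator reads only the coordinate that belongs to each input, and in the black boxes built below the unused coordinates are constant. We may assume that the procedure never repeats a query.

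\medskip\noindent\textbf{Part (a).} \emph{Step 1: weights.} Choose an even $t\ge4$ with
\begin{equation}\label{eq:t}
2^t\ge4/(\varepsilon p_0)^2,\qquad 1200\,t\,(Q+1)^2e^{-t/300}\le0.01.
\end{equation}
Since $Q+1\le(\varepsilon p_0)^{-2}$ and $\varepsilon p_0\le1/8$, we can take $t$ at most a universal multiple of $\log(1/(\varepsilon p_0))$. Apply Lemma \ref{lem:code} with $L=b(Q+1)$ and $\delta=120^{-2t}$.

A \emph{table} is a map $\tau:[b]\times[s]\to\{-1,1\}$. Put
\[
S_\tau(w)=\sum_{i=1}^b\zeta_i\,\tau(i,a_i),\qquad W_\tau(w)=\frac{S_\tau(w)^t}{\mu_t},
\]
where $\mu_t$ is the $t$-th moment of a sum of $b$ independent uniform signs. By (i),
\begin{equation}\label{eq:norm}
\sum_w\nu(w)W_\tau(w)=1\qquad\text{for every table }\tau.
\end{equation}
Keeping only the terms of $\mu_t$ in which $t/2$ distinct signs appear twice each,
\[
\mu_t\ge\binom b{t/2}\frac{t!}{2^{t/2}}\ge(b-t/2)^{t/2}\,(t/2)!\ge\left(\frac{599t^2}{2e}\right)^{t/2}\ge(10t)^t.
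\]
Call $w$ \emph{good} for $\tau$ if $w\in\mathcal C$ and $|S_\tau(w)|\ge5t$. We have $W_\tau\le60^t$ everywhere, and $W_\tau\le2^{-t}$ on the words of $\mathcal C$ that are not good. By (ii) and then the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:notgood}
\sum_{w\text{ not good}}\nu(w)W_\tau(w)^2\le2\cdot4^{-t},\qquad
\sum_{w\text{ not good}}\nu(w)W_\tau(w)\le2\cdot2^{-t}.
\end{equation}

\emph{Step 2: the scheme.} There are four kinds of inputs:
\begin{itemize}
\item a row $u\in[R]$ carries the failure bit $e(u)$;
\item an \emph{entry} $(u,i,a)$ carries a sign $\tau_u(i,a)$, so that each row has a table $\tau_u$;
\item a \emph{handle} $h\in[p_0R]$ carries a row $u_h$ and a whole table $\tilde\tau_h$;
\item a \emph{link} $(u,w)$, for a row $u$ and a word $w$, carries a value $\psi(u,w)\in[R]\cup\{\bot\}$.
\end{itemize}
Call $(u,w)$ \emph{covered} if $h=\psi(u,w)$ is a handle, $u_h=u$, and $\tilde\tau_h$ agrees with $\tau_u$ on the cells of $w$. Let $Z=Z_1+Z_2$, where the two terms are generated independently as follows. For $Z_1$, draw a uniform handle $h$, and then draw $w$ with probability $\nu(w)W_{\tilde\tau_h}(w)$, which is possible by \eqref{eq:norm}. Set
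\[
Z_1=p_0\,e(u_h)\,\one\{\psi(u_h,w)=h\text{ and }(u_h,w)\text{ is covered}\}.
\]
For $Z_2$, draw a uniform row $u$ and an independent word $w\sim\nu$. Set
\[
Z_2=e(u)\,W_{\tau_u}(w)\,\one\{(u,w)\text{ is not covered}\}.
\]
Each term takes at most $b+3$ queries, so $q=1200t+6$. A covered link contributes to $\E Z_1$ through exactly one handle, whose table gives $w$ the weight $W_{\tau_u}(w)$. Hence $\E Z_1$ and $\E Z_2$ are the sums of $R^{-1}e(u)\nu(w)W_{\tau_u}(w)$ over the covered and the uncovered links, respectively. By \eqref{eq:norm}, $\E_gZ=p(g)$ for every $g$.

\emph{Step 3: the black boxes.} For $p'\in\{p_0,p_1\}$, define a random black box $G(p')$. Draw a uniform permutation $\pi$ of $[R]$ and, independently, i.i.d.\ uniform tables $\tau_u$. Set
\[
e(u)=\one\{\pi^{-1}(u)\le p'R\},\qquad (u_h,\tilde\tau_h)=(\pi(h),\tau_{\pi(h)}).
\]
Let $\psi(u,w)=\pi^{-1}(u)$ if $w$ is good for $\tau_u$, and $\psi(u,w)=\bot$ otherwise. The failure probability of $G(p')$ is exactly $p'$. Let $\G$ be the support of $G(p_0)$. For $g\in\G$, a link in a failing row is covered exactly when its word is good. By \eqref{eq:notgood} and \eqref{eq:t},
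\[
\Var_gZ\le\E(Z_1-p_0)^2+\E Z_2^2\le2p_0^2\,2^{-t}+2p_0\,4^{-t}\le\varepsilon^2p_0^2.
\]

\emph{Step 4: good words are hard to find.} Run a procedure with at most $Q$ queries on $G(p')$. Call a row \emph{open} once a handle query has returned it, and \emph{closed} until then. In the \emph{censored} run, every link query in a closed row is answered by $\bot$. The true and censored runs coincide unless the censored run queries a link $(u,w)$ with $u$ closed and $w$ good for $\tau_u$. We show that this has probability at most $0.01$.

Before each link query $(u,w)$, reveal the $b$ entries of row $u$ at the cells of $w$, one at a time. The procedure ignores them. Including its own entry queries, at most $L$ entries are revealed, in at most $Q$ rows. Given the history of the censored run, the unrevealed entries of closed rows are independent uniform signs.

Say that $(u,w)$, with $w\in\mathcal C$, becomes \emph{exposed} when the $3t$-th of its entries is revealed while $u$ is closed. By (iii), at most $QL$ links are ever exposed. At the time of exposure, $w$ can be good only if the sum of its $b-3t$ unrevealed terms has absolute value at least $2t$. By Hoeffding's inequality, the conditional probability of this is at most $2\exp\{-(2t)^2/(2b)\}=2e^{-t/300}$. Summing over all links, the expected number that are both exposed and good is at most $2QLe^{-t/300}\le0.01$. A good link that is queried in a closed row has been exposed, so the claim follows.

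\emph{Step 5: conclusion.} An algorithm as in Lemma \ref{lem:perm} can simulate the censored run. It draws the tables itself, and it knows $\pi^{-1}(u)$ for every open row $u$. Let $B=\{U\le(1+\varepsilon)p_0\}$. Validity gives $\PP_{G(p_1)}(B)\le\alpha$, so
\[
\PP_{G(p_0)}(B)\le\alpha+0.01+0.11+0.01<\alpha+\tfrac15.
\]
The left side is an average over $g\in\G$, which proves part (a).

\medskip\noindent\textbf{Part (b).} Let $J=100(Q+1)$. Row $u$ carries the failure bit $e_J(u)$. An auxiliary input $(j,u)$ with $1\le j<J$ carries a bit $e_j(u)$, and an auxiliary input $j\in[J]$ carries a permutation $\sigma_j$ of $[R]$. Put $e_0(u)=\one\{u\le p_0R\}$. For independent uniform $j\in[J]$ and $u\in[R]$, let
\[
Z=p_0+J\big(e_j(\sigma_j(u))-e_{j-1}(u)\big).
\]
This takes at most three queries, and its expectation telescopes to $p(g)$ for every $g$.

Let $G$ be the random black box with independent uniform $\sigma_j$ and with $e_j\circ\sigma_j=e_{j-1}$ for all $j$. On its support $\G$, we have $Z=p_0=p(g)$. Given the procedure, there is an index $j^*$ such that $\sigma_{j^*}$ is queried with probability at most $Q/J\le0.01$ under $G$. Define $G'$ in the same way, except that $e_{j^*}$ is the indicator of an independent uniform set of size $p_1R$, from which the later $e_j$ are derived. Its failure probability is $p_1$.

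Under both $G$ and $G'$, the function $e_{j^*}$ is the indicator of a uniform set of fixed size, independent of $(\sigma_j)_{j\ne j^*}$. Every query other than $\sigma_{j^*}$ can be answered from these permutations and at most one value of $e_{j^*}$. Apply Lemma \ref{lem:perm} to the procedure, aborted if it asks for $\sigma_{j^*}$. With $B$ as above, we get $\PP_G(B)\le0.01+0.11+\PP_{G'}(B)\le\alpha+0.12$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Suppose that Theorem \ref{thm:universal} held with $\varphi(q)=e^{o(q)}$. Take $\alpha=0.05$ and $\varepsilon=10^{-4}$, and let $p_0\to0$ in Theorem \ref{thm:hard}(a). On $\G$, the scheme has $\kappa\le2$, $q=O(\log(1/p_0))$ and $r\le p_0^{-o(1)}$. Use Definition \ref{def:standard} with $n=\lceil4/(\varepsilon p_0)\rceil$, $m=\lceil\sqrt n\rceil$ and $\eta=1/\log n$. Since $\log20<4$, Theorems \ref{thm:valid} and \ref{thm:width} show that, along any sequence of $g\in\G$, the expected cost is $(1+o(1))n$ and $\PP_g(\hat p_u\le(1+\varepsilon)p_0)\to1$.

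Now return $1$ whenever the procedure would exceed $Q=(6.25+o(1))n$ queries. This preserves validity, and by Markov's inequality it happens with probability at most $0.16+o(1)$. The modified bound is therefore at most $(1+\varepsilon)p_0$ with probability at least $0.84-o(1)$. Theorem \ref{thm:hard} gives at most $0.25$ for some $g\in\G$, a contradiction.
\end{proof}

\end{document}
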